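\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage{titlesec}
\titleformat{\subsubsection}[runin]{\normalfont\normalsize\bfseries}{}{0pt}{}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fct}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Ld}[1]{\mathrm{L}\left(#1\right)}
\newcommand{\VC}[1]{\mathrm{VC}\left(#1\right)}
\newcommand{\Iso}[1]{\mathbf{Iso}\left(#1\right)}
\newcommand{\Fiso}[2]{\mathbf{Iso}_{#1}\left(#2\right)}
\newcommand{\el}{\operatorname{el}}

\title{On optimal mistake bounds for learning graphs\\ and relational structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

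\begin{document}
\maketitle

\begin{abstract}
Cipriani, Delle Rose, San Mauro and Sold\`a proved that the copies of a countable graph are PAC learnable exactly when they are online learnable, and that this happens exactly for automorphically trivial graphs. We extend their theorem to all relational structures of bounded arity and find its asymptotically optimal quantitative form. If the copies obtained by moving at most $2d+2$ elements have VC dimension at most $d$, then the entire isomorphism type can be learned online with $d\log_2 d+O(d\log\log d)$ mistakes. The implied constant depends only on the arity, and the signature may be infinite. Both the leading term and the order of the error term are best possible. For graphs, the worst case is $d\log_2 d+O(d)$. For a class which is merely closed under isomorphism, in a finite signature of arity $r\geq 2$, the optimal leading constant is instead $r-1$. We also show that, in bounded arity, the copies obtained by moving at most $k$ elements have VC dimension at least $k-1$, unless the structure is automorphically trivial. In unbounded arity, the equivalence between PAC and online learnability fails.
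\end{abstract}

\tableofcontents

\section{Introduction}
Suppose that a learner knows a countable structure $M$ up to isomorphism, but does not know how its elements have been named. The possible namings form a hypothesis class $\Iso{M}$. Its VC dimension governs the number of random examples needed to predict the relations of an unknown copy, and its Littlestone dimension is the number of mistakes that an adversary can force. For general classes, the first quantity gives no upper bound on the second. In this paper we determine how large the second can be, given the first, for classes of the form $\Iso{M}$.

\subsubsection*{Related work and motivations}
This learning problem was introduced for graphs by Cipriani, Delle Rose, San Mauro and Sold\`a \cite{CDSS}, whose paper is the closest to ours. Write $\Fiso{k}{G}$ for the copies of $G$ obtained by moving at most $k$ vertices. The main theorem of \cite{CDSS} states that three conditions are equivalent: $\bigcup_k\Fiso{k}{G}$ is PAC learnable; $\Iso{G}$ is online learnable; $G$ is automorphically trivial in the sense of Knight \cite{Knight}. The proof goes through a list of unavoidable induced subgraphs. The mistake bound stated there is quadratic in the size of a set witnessing automorphic triviality, and is not related explicitly to the VC dimension. The authors close by proposing a quantitative study of the two dimensions. We are not aware of later work that carries this out, or that extends their theorem beyond graphs.

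Related phenomena appear elsewhere. Mistake bounds of order $n\log n$ for learning a linear order on $n$ points were studied by Goldman, Rivest and Schapire \cite{GRS}, and our lower bounds for single structures also come from sorting. Structures made of finitely many classes of interchangeable elements play a central part in the work of Laskowski and Terry \cite{LT} on speeds of hereditary properties.

Our proofs borrow several known ideas. Describing a sequence of answers by the rounds in which an auxiliary learner errs is a device of Ben-David, P\'al and Shalev-Shwartz \cite{BPS}. Giving names to objects only when they take part in a mistake comes from learning with infinitely many attributes; see Blum, Hellerstein and Littlestone \cite{BHL}. We also use representative families \cite{Bollobas,Monien}, and a version with comparison questions of the pathological liar game of Ellis and Yan \cite{EY}.

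\subsubsection*{Our results}
Logarithms are in base $2$. Let $M$ be a structure with any number of relations, all of arity at most $r$.
\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, states that for $d\geq 4$
\[
\VC{\Fiso{2d+2}{M}}\leq d\quad\Longrightarrow\quad \Ld{\Iso{M}}\leq d\log d+O_r(d\log\log d).
\]
\item Theorem~\ref{thm:gap} shows that $M$ is automorphically trivial as soon as $\VC{\Fiso{k}{M}}\leq k-2$ for a single $k$. Here $k-2$ cannot be replaced by $k-1$. The equivalence of \cite{CDSS} holds in every bounded arity (Corollary~\ref{cor:equiv}), but not in unbounded arity (Proposition~\ref{prop:unbounded}).
\item Theorem~\ref{thm:loglog} gives binary structures with $\VC{\Iso{M}}\leq d$ and
\[
\Ld{\Iso{M}}\geq d\log d+(\tfrac12-o(1))\,d\log\log d .
\]
\item For a graph $G$ with $\VC{\Iso{G}}\leq d$ we have $\Ld{\Iso{G}}\leq d\log d+13d$ (Theorem~\ref{thm:graph-upper}). Whenever $4$ divides $d$, some such graph has $\Ld{\Iso{G}}\geq d\log d-5d$ (Theorem~\ref{thm:graph-lower}).
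\item Theorem~\ref{thm:invariant} determines the leading term for arbitrary unions of isomorphism types in a finite signature.
\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Hypothesis classes & Largest Littlestone dimension\\ \hline
$\Iso{G}$, with $G$ a graph & $d\log d+O(d)$\\
$\Iso{M}$, with $M$ of arity at most $r$ & $d\log d+\Theta_r(d\log\log d)$\\
invariant classes in a fixed finite signature of arity $r$ & $(r-1)\,d\log d+O(d\log\log d)$\\
$\Iso{M}$, with no bound on the arity & $\infty$, already for $d=1$
\end{tabular}
\caption{The worst case among classes of VC dimension at most $d$. Here $r\geq2$.}
\label{tab:landscape}
\end{table}

The second and third lines of Table~\ref{tab:landscape} deserve a comment. In a fixed finite signature, a short halving argument bounds the Littlestone dimension of any class closed under isomorphism. It gives the constant $r-1$, and no argument using only this closure property can do better. To reach the constant $1$, and to allow infinitely many relations, we use the fact that all hypotheses are copies of one structure. Such a structure may have $rd$ distinguished elements. We show that only about $d$ of them have to be identified from scratch, while each of the others can be found in a short list attached to an element identified before.

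\subsubsection*{Structure of the paper}
Section~\ref{sec:pre} fixes notation. Section~\ref{sec:trivial} describes the structures whose copies have small VC dimension. The main theorem is proved in Section~\ref{sec:upper} and shown to be sharp in Section~\ref{sec:lower}. Section~\ref{sec:graphs} treats graphs, and Section~\ref{sec:invariant} treats unions of isomorphism types.

\section{Preliminaries}\label{sec:pre}
\subsection{Structures and their copies}
All structures are relational and have domain $\N$. An \emph{atom} is an expression $\alpha=R(a_1,\dots,a_j)$, where $R$ is a $j$-ary symbol and $a_1,\dots,a_j\in\N$. We put $\el(\alpha)=\{a_1,\dots,a_j\}$. A structure $M$ is identified with the function sending each atom $\alpha$ to its truth value $M(\alpha)\in\{0,1\}$. It has \emph{arity at most $r$} if all its symbols do. A graph is a structure with one symmetric irreflexive binary relation.

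A permutation $\pi$ of $\N$ acts on atoms entry by entry, and defines the \emph{copy} $M\circ\pi\colon\alpha\mapsto M(\pi\alpha)$. In this copy, we say that $x$ has the \emph{role} $\pi(x)$. The class $\Iso{M}$ consists of all copies, and $\Fiso{k}{M}$ of those given by permutations moving at most $k$ elements. Every finite partial injection of $\N$ extends to a permutation with finite support. Hence $\Iso{M}$ and $\bigcup_k\Fiso{k}{M}$ have the same restrictions to finite sets of atoms.

\begin{dfn}[\cite{Knight}]
We call $M$ \emph{automorphically trivial} if, for some finite $S\subseteq\N$, we have $M\circ\pi=M$ whenever $\pi$ is the identity on $S$.
\end{dfn}

A set $S$ of least size with this property will be called a \emph{core} of $M$.

\subsection{Statistical learning of structures}
Let $\Hyp$ be a class of structures in a common signature. A set of atoms is \emph{shattered} if each assignment of truth values to it agrees with a member of $\Hyp$. The \emph{VC dimension} $\VC{\Hyp}$ is the supremum of the sizes of finite shattered sets. As in \cite{CDSS}, we say that $\Hyp$ is \emph{PAC learnable} if $\VC{\Hyp}<\infty$.

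A \emph{shattered tree of depth $D$} is a strategy for asking about $D$ atoms in turn, each chosen according to the previous answers, such that each of the $2^D$ sequences of answers agrees with a member of $\Hyp$. The \emph{Littlestone dimension} $\Ld{\Hyp}$ is the supremum of the depths of shattered trees, so that $\VC{\Hyp}\leq\Ld{\Hyp}$.

In online learning, atoms are presented one at a time. The learner predicts the value of each in an unknown target from $\Hyp$, and is then told the correct value. The class is \emph{online learnable} if some learner has a finite mistake bound valid for all targets and all sequences of atoms. We use three classical results.

\begin{fct}[\cite{Littlestone}]\label{fct:littlestone}
The optimal mistake bound of a deterministic learner for $\Hyp$ is $\Ld{\Hyp}$.
\end{fct}

\begin{fct}[\cite{Sauer,Shelah}]\label{fct:sauer}
If $\VC{\Hyp}\leq d$ and $m\geq d\geq1$, then $\Hyp$ has at most $(em/d)^d$ restrictions to any set of at most $m$ atoms.
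\end{fct}

\begin{fct}[\cite{Bollobas}]\label{fct:bollobas}
Let $B_1,\dots,B_m$ be sets of size at most $r$ and $Y_1,\dots,Y_m$ sets of size at most $q$. If $B_i\cap Y_j=\emptyset$ holds exactly when $i=j$, then $m\leq\binom{q+r}{r}$.
\end{fct}

\section{Structures with small VC dimension}\label{sec:trivial}
\subsection{A gap for copies with bounded support}
We first show that automorphic triviality can be detected by a single class $\Fiso{k}{M}$.

\begin{thm}\label{thm:gap}
Let $M$ have arity at most $r$. If $\VC{\Fiso{k}{M}}\leq k-2$ for some $k\geq2$, then $M$ is automorphically trivial.
\end{thm}
\begin{proof}
Given an atom $\alpha$, an element $a\in\el(\alpha)$ and $x\notin\el(\alpha)\setminus\{a\}$, let $\alpha[a/x]$ be the result of replacing every occurrence of $a$ by $x$. For fixed $\alpha$ and $a$, colour each such $x$ by $M(\alpha[a/x])$.

We claim that one colour occurs fewer than $k$ times. Otherwise, let $m=\lfloor k/2\rfloor$ and choose, for $i=0,1$, disjoint sets $X_i,Y_i$, each made of $m$ elements of colour $i$. Given $T\subseteq X_0\cup X_1$, enlarge $T\cap X_i$ to a set $T_i$ of size $m$ by adding elements of $Y_i$. Let $\pi$ exchange $T_0$ with $T_1$ and fix everything else. Then $\pi$ moves at most $k$ elements. For $x\in X_0\cup X_1$, the structures $M$ and $M\circ\pi$ differ on $\alpha[a/x]$ exactly when $x\in T$. So $\Fiso{k}{M}$ shatters $2m\geq k-1$ atoms, a contradiction.

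Let $X(\alpha,a)$ be the colour class of size less than $k$; it may be empty. Call $a$ \emph{exceptional} if $a\in X(\alpha,a)$ for some atom $\alpha$ containing $a$. Since $X(\alpha[a/x],x)=X(\alpha,a)$, all members of all the sets $X(\alpha,a)$ are exceptional.

Next, we claim that only finitely many elements are exceptional. Suppose not. For each exceptional $a$, fix a witnessing atom $\alpha_a$ and let $F(a)=\el(\alpha_a)\cup X(\alpha_a,a)$. This set contains $a$ and has size at most $r+k$. Draw $v_1,\dots,v_k$ independently and uniformly from a finite set of more than $k^2(r+k)$ exceptional elements. By the union bound, for some outcome we have $v_j\notin F(v_i)$ whenever $i\neq j$. Given $T\subseteq\{v_1,\dots,v_{k-1}\}$, let $\pi$ permute $T\cup\{v_k\}$ cyclically and fix everything else. For $i<k$ we have $\pi\alpha_{v_i}=\alpha_{v_i}[v_i/\pi(v_i)]$, and the value of this atom differs from that of $\alpha_{v_i}$ exactly when $v_i\in T$. Again $k-1$ atoms are shattered, a contradiction.

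Finally, replacing a non-exceptional element of an atom by a non-exceptional element which does not occur in it preserves its value. Suppose that $\pi$ fixes all exceptional elements. Then any atom $\alpha$ can be turned into $\pi\alpha$ by such replacements: first change its non-exceptional elements into fresh ones, and then change these into the required images. Thus $M\circ\pi=M$.
\end{proof}

\begin{rem}\label{rem:gap}
The theorem is false with $k-1$ in place of $k-2$. Let $M$ consist of one unary relation, infinite and coinfinite, so that $M$ is not automorphically trivial. A permutation with finite support moves as many elements into the relation as out of it. For odd $k$, every member of $\Fiso{k}{M}$ therefore differs from $M$ on at most $k-1$ atoms, and $\VC{\Fiso{k}{M}}\leq k-1$.
\end{rem}

\subsection{The blocks of a core}\label{sec:blocks}
Let $M$ be automorphically trivial, of arity at most $r$, and fix a core $S$. Given an atom $\alpha$ and $A\subseteq S$, let $\alpha|A$ be any atom obtained by an injective renaming of $\el(\alpha)$ which fixes the elements lying in $A$ and sends all the others outside $S$. Any two such atoms are related by a permutation fixing $S$ pointwise. Hence
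\[
f_\alpha(A)=M(\alpha|A)
\]
is well defined. It depends only on $A\cap\el(\alpha)$, and $f_\alpha(S)=M(\alpha)$. For $B\subseteq S$, put $c_\alpha(B)=\sum_{A\subseteq B}f_\alpha(A)\bmod 2$. M\"obius inversion gives
\begin{equation}\label{eq:mobius}
f_\alpha(A)=\sum_{B\subseteq A}c_\alpha(B)\bmod 2.
\end{equation}
If $B\not\subseteq\el(\alpha)$, the terms defining $c_\alpha(B)$ cancel in pairs, and $c_\alpha(B)=0$.

\begin{dfn}
A \emph{block} is a nonempty set $B\subseteq S$ such that $c_\alpha(B)=1$ for some atom $\alpha$. A set $V\subseteq S$ is \emph{separated} if for each $v\in V$ there is a block $B$ with $B\cap V=\{v\}$.
\end{dfn}

Blocks have size at most $r$, and subsets of separated sets are separated.

\begin{lem}\label{lem:blocks}
The following hold.
\begin{enumerate}[(a)]
\item If $f_\alpha(A)\neq M(\alpha)$, then there is a block $B\subseteq\el(\alpha)$ with $B\not\subseteq A$.
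\item There is a separated set of size at least $|S|/r$.
\item If $V$ is separated, then $\VC{\Fiso{2|V|}{M}}\geq|V|$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), compare \eqref{eq:mobius} at $A$ and at $S$.

For (b), let $S'$ be the union of all blocks. By (a), $M(\alpha)=f_\alpha(S')$ for every $\alpha$. If $\pi$ fixes $S'$ pointwise, then $\alpha|S'$ is also a valid choice of $(\pi\alpha)|S'$, so $M(\pi\alpha)=M(\alpha)$. The minimality of $S$ gives $S'=S$. Now take an inclusion-minimal family of blocks covering $S$. It has at least $|S|/r$ members, and each member contains an element belonging to no other. Choosing one such element from each member gives a separated set.

For (c), let $v\in V$ and choose $B,\alpha$ with $B\cap V=\{v\}$ and $c_\alpha(B)=1$. By the definition of $c_\alpha(B)$, there is $A$ with $v\in A\subseteq B$ and $f_\alpha(A)\neq f_\alpha(A\setminus\{v\})$. Put $\alpha_v=\alpha|A$. Then $\el(\alpha_v)\cap V=\{v\}$, and replacing $v$ by a fresh element outside $S$ changes the value of $\alpha_v$. Choose distinct elements $v'$, for $v\in V$, lying outside $S$ and outside all these atoms. For $T\subseteq V$, the product of the transpositions $(v\ v')$ with $v\in T$ changes the value of $\alpha_v$ exactly when $v\in T$. So the atoms $\alpha_v$ are shattered.
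\end{proof}

\section{The mistake bound}\label{sec:upper}
We now bound the Littlestone dimension in terms of the size of separated sets. In Lemma~\ref{lem:lists} and Proposition~\ref{prop:upper}, $M$ and $S$ are as in Section~\ref{sec:blocks}, $n=|S|$, and every separated set has size at most $d$. By Lemma~\ref{lem:blocks}(b), $n\leq rd$.

The first step is to attach to each element of the core a short list of other elements. The length of the lists does not depend on $n$.

\begin{lem}\label{lem:lists}
Let $t\geq2$ be an integer and $\Delta=(t+1)r(rt^r+1)^r$. There are sets $C(u)\subseteq S$, for $u\in S$, each of size at most $\Delta$, with the following property. Suppose that $v_1,\dots,v_m\in S$ are distinct, that $B_j$ is a block containing $v_j$ for each $j$, and that for all $i<j$
\begin{equation}\label{eq:independent}
v_j\in C(v_i)\quad\Longrightarrow\quad v_j\notin B_i\ \text{ and }\ v_i\notin B_j .
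\end{equation}
Then $m\leq d+3n/t$.
\end{lem}
\begin{proof}
Put $q=rt^r$ and $K=r(q+1)^r$. For $v\in S$, choose an inclusion-minimal family $\mathcal F_v$ of blocks containing $v$ with this property: every set of size at most $q$ which is disjoint from some block containing $v$ is disjoint from some member of $\mathcal F_v$. By minimality, for each $B\in\mathcal F_v$ there is a set of size at most $q$ which is disjoint from $B$ and meets all other members. Fact~\ref{fct:bollobas} gives $|\mathcal F_v|\leq\binom{q+r}{r}\leq(q+1)^r$. Hence
\[
U(v)=\Bigl(\bigcup\mathcal F_v\Bigr)\setminus\{v\}
\]
has size at most $K$. Call $u$ \emph{popular} if $u\in U(v)$ for more than $tK$ elements $v$. At most $n/t$ elements are popular. Define
\[
C(u)=\begin{cases}U(u)&\text{if $u$ is popular,}\\ U(u)\cup\{v:u\in U(v)\}&\text{otherwise.}\end{cases}
\]
Then $|C(u)|\leq(t+1)K=\Delta$.

Let $v_j$ and $B_j$ be as in the statement, and let $V$ be the set of those $v_j$ which are not popular. We claim that, for every $j$,
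\begin{equation}\label{eq:miss}
B_j\cap U(v_j)\cap V=\emptyset .
\end{equation}
Suppose that $v_i$ lies in this intersection. Then $i\neq j$, as $v_j\notin U(v_j)$. If $i>j$, then $v_i\in C(v_j)$ and $v_i\in B_j$, against \eqref{eq:independent}. If $i<j$, then $v_j\in C(v_i)$, because $v_i\in U(v_j)$ and $v_i$ is not popular. Since $v_i\in B_j$, this is again against \eqref{eq:independent}.

Fix $v=v_j\in V$, and let $Y\subseteq V\setminus\{v\}$ have size at most $q$. By \eqref{eq:miss}, $Y\cap U(v)$ is disjoint from $B_j$, hence from some $B\in\mathcal F_v$. Since $B\subseteq U(v)\cup\{v\}$, this block is disjoint from all of $Y$. Apply this observation $t^r$ times, taking for $Y$ the part of $V\setminus\{v\}$ covered by the blocks found so far. We obtain blocks $B_v^1,\dots,B_v^{t^r}$ containing $v$, not necessarily distinct, such that the sets
\[
P_v^l=(B_v^l\cap V)\setminus\{v\},\qquad 1\leq l\leq t^r,
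\]
are pairwise disjoint. Each has size at most $r-1$.

Form a random set $Q\subseteq V$ by including each element independently with probability $1/t$. Let $V'$ consist of those $v\in V\setminus Q$ for which $P_v^l\subseteq Q$ for some $l$. For such $v$ and $l$ we have $B_v^l\cap V'=\{v\}$. So $V'$ is separated, and $|V'|\leq d$. For fixed $v\in V$ the events $P_v^l\subseteq Q$ are independent, whence
\[
\Pr(v\notin V')\leq\frac1t+\bigl(1-t^{1-r}\bigr)^{t^r}\leq\frac1t+e^{-t}\leq\frac2t .
\]
Taking expectations gives $|V|\leq d+2n/t$. Therefore $m\leq|V|+n/t\leq d+3n/t$.
\end{proof}

The second step is to use these lists to give a short description of each branch of a shattered tree.

\begin{prop}\label{prop:upper}
If $d\geq4$, then $\Ld{\Iso{M}}\leq d\log d+c_r\,d\log\log d$, where $c_r$ depends only on $r$.
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:lists} with $t=\lceil\log d\rceil$, and fix an ordering of each list $C(u)$. Consider a shattered tree of depth $D$. For each of its branches, fix a copy $M\circ\pi$ agreeing with it. Along the branch we run an auxiliary learner, which receives hints about $\pi$ after each mistake.

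\smallskip
\emph{The learner and its hints.} The learner holds a partial injection $g\subseteq\pi$ with range $A\subseteq S$, initially empty. Given an atom $\alpha$, it renames the elements in the domain of $g$ according to $g$, sends the others injectively outside $S$, and predicts the value in $M$ of the resulting atom. The prediction can be computed from $g$ and $\alpha$, and equals $f_{\pi\alpha}(A)$. The correct answer is $M(\pi\alpha)$.

After a mistake, use Lemma~\ref{lem:blocks}(a) to choose a block $B\subseteq\el(\pi\alpha)$ with $B\not\subseteq A$. To \emph{reveal} $v\in B\setminus A$ means to add the pair $(\pi^{-1}(v),v)$ to $g$, and thus $v$ to $A$. Say that $v\in B\setminus A$ is \emph{listed} if $v\in C(u)$ for some $u\in B\cap A$, where $A$ has its current value. We proceed as follows.
\begin{enumerate}
\item If no element is listed, reveal any one element of $B\setminus A$. This is a \emph{long hint}.
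\item Then, as long as some element is listed, reveal one. These are \emph{short hints}.
\end{enumerate}
Every mistake produces at least one hint, and there are at most $n$ hints in all.

Let $v_1,\dots,v_m$ be the elements revealed by long hints, in order, and let $B_1,\dots,B_m$ be the blocks chosen in the corresponding rounds. These rounds are distinct. Suppose that $i<j$ and $v_j\in C(v_i)$. If $v_j\in B_i$, then $v_j$ would have been revealed by the end of the round of $v_i$. If $v_i\in B_j$, then $v_j$ would have been listed at the start of its round, and that round would have had no long hint. So \eqref{eq:independent} holds, and $m\leq d+3n/t$.

\smallskip
\emph{Counting the branches.} The \emph{record} of the branch is the sequence of its hints, each written with the following data:
\begin{itemize}
\item the round, and a position in the current atom occupied by $\pi^{-1}(v)$, where $v$ is the element revealed;
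\item for a long hint, the element $v$ itself;
\item for a short hint, a position in the current atom occupied by $\pi^{-1}(u)$, where $u$ witnesses that $v$ is listed, and the index of $v$ in $C(u)$.
\end{itemize}
The record determines the branch. Indeed, suppose that the previous answers and the current $g$ have been recovered. The tree gives the next atom, and $g$ gives the prediction. The answer differs from the prediction exactly when the record has a hint for this round. The hints then let us update $g$ one pair at a time, since in a short hint the element $u$ can be read off from $g$.

The round numbers in a record form a non-decreasing sequence of length at most $n$ in $\{1,\dots,D\}$, and there are $\binom{D+n}{n}$ such sequences. Using $n\leq rd$, we conclude that
\[
2^D\leq\binom{D+rd}{rd}\,(r+r^2\Delta)^{rd}\,(rd)^{d+3rd/t}.
\]
Put $x=D/d$. Since $\binom{a}{b}\leq(ea/b)^b$, $\log\Delta=O_r(\log\log d)$ and $t\geq\log d$, taking logarithms gives
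\[
x\leq\log d+r\log(1+x)+O_r(\log\log d).
\]
As $r\log(1+x)\leq x/2+O_r(1)$, this first yields $x=O_r(\log d)$. Substituting back, $x\leq\log d+O_r(\log\log d)$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
For every $r$ there is a constant $c_r$ with the following property. Let $M$ have arity at most $r$, let $d\geq4$, and suppose that $\VC{\Fiso{2d+2}{M}}\leq d$. Then $M$ is automorphically trivial, with a core of size at most $rd$, and
\[
\Ld{\Iso{M}}\leq d\log d+c_r\,d\log\log d .
\]
In particular, this holds whenever $\VC{\Iso{M}}\leq d$.
\end{thm}
\begin{proof}
Theorem~\ref{thm:gap}, with $k=2d+2$, shows that $M$ is automorphically trivial. By Lemma~\ref{lem:blocks}(c), there is no separated set of size $d+1$, and hence no larger one. Now apply Lemma~\ref{lem:blocks}(b) and Proposition~\ref{prop:upper}.
\end{proof}

\begin{cor}\label{cor:equiv}
For a structure $M$ of bounded arity, the following are equivalent:
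\begin{enumerate}[(1)]
\item $M$ is automorphically trivial;
\item $\Iso{M}$ is online learnable;
\item $\bigcup_k\Fiso{k}{M}$ is PAC learnable;
\item $\VC{\Fiso{k}{M}}\leq k-2$ for some $k\geq2$.
\end{enumerate}
\end{cor}
\begin{proof}
Proposition~\ref{prop:upper}, with $d=\max\{4,|S|\}$, shows that (1) implies (2). The implications from (2) to (3) and from (3) to (4) are immediate, and Theorem~\ref{thm:gap} closes the cycle.
\end{proof}

For graphs, the equivalence of the first three conditions is the main theorem of \cite{CDSS}.

\section{Sharpness of the mistake bound}\label{sec:lower}
\subsection{The arity must be bounded}
\begin{prop}\label{prop:unbounded}
There is a structure $M$, not automorphically trivial, with $\VC{\Iso{M}}=1$ and $\Ld{\Iso{M}}=\infty$.
\end{prop}
\begin{proof}
For each $j\geq1$, let the $j$-ary relation $R_j$ hold only of the tuple $(0,\dots,j-1)$. The identity is the only automorphism of this structure. If two atoms are true in a common copy, then one tuple is an initial segment of the other, and the longer atom implies the shorter one in every copy. So no two atoms are shattered.

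To build a shattered tree of depth $D$, keep a tuple $\bar s$, initially empty. In each round, ask about $R_{|\bar s|+1}(\bar s,x)$ for a fresh $x$, and append $x$ to $\bar s$ if the answer is $1$. All answers are correct in a copy which gives the entries of the final tuple the roles $0,1,\dots$, and the rejected elements roles larger than $D$.
\end{proof}

\subsection{The error term is necessary}
Let $Z$ be a finite nonempty linear order. A \emph{search of length $q$} on $Z$ is a strategy for asking $q$ questions of the form ``is $z\geq p$?'', with $p\in Z$. It is \emph{honest} if every sequence of answers is truthful for some $z\in Z$. It is \emph{lenient} if every sequence of answers is truthful for some $z\in Z$, except that one answer ``no'' may be false. Binary search gives an honest search of length $\lfloor\log|Z|\rfloor$.

Ellis and Yan \cite{EY} showed that, with arbitrary yes-no questions, one lie of this kind gains about $\log\log|Z|$ questions. We need a similar gain using only comparisons.

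\begin{lem}\label{lem:liar}
Let $\ell\geq2$ be an integer. If $\log|Z|\geq\ell^22^\ell$, then $Z$ has a lenient search of length at least $\log|Z|+\ell-2$.
\end{lem}
\begin{proof}
Put $w=2^\ell-1$, and let $J$ be least with $2^{\ell-1}w^J<2^{\ell J}$. Since $(1-2^{-\ell})^{\ell2^\ell}\leq e^{-\ell}<2^{1-\ell}$, we have $J\leq\ell2^\ell$, and so $w^J\leq|Z|$.

We show by induction on $j\leq J$ that an order of size $w^j$ has a lenient search of length $\ell j$. This is clear for $j=0$. Let $j<J$, and split an order of size $w^{j+1}$ into $w$ consecutive intervals of size $w^j$. Label them, in lexicographic order, by the binary strings of length $\ell$ other than $01^{\ell-1}$. The first $\ell$ questions are a binary search for the label: if the string of answers so far is $s$, ask whether the label of $z$ is at least $s10\cdots0$. These questions have the permitted form.

If the $\ell$ answers spell a label, they are truthful throughout the corresponding interval, where we continue by induction. Otherwise they spell $01^{\ell-1}$. Then they are truthful, apart from the initial ``no'', for every $z$ whose label begins with $1$. There are $2^{\ell-1}w^j\geq2^{\ell j}$ such elements, because $j<J$. We finish with an honest search of length $\ell j$ among them.

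Now choose $\lfloor|Z|/w^J\rfloor$ disjoint intervals of size $w^J$ in $Z$. Select one by honest binary search, and run the lenient search inside it. The total length is
\[
\bigl\lfloor\log(|Z|/w^J)\bigr\rfloor+\ell J\geq\log|Z|-1+(\ell J-\log w^J)\geq\log|Z|+\ell-2. \qedhere
\]
\end{proof}

In the structure below, half of the distinguished elements are used twice: first to account for lies, and then as objects to be sorted. The VC dimension counts them only once.

\begin{thm}\label{thm:loglog}
For every sufficiently large $d$ there is a structure $M$ with finitely many unary and binary relations such that $\VC{\Iso{M}}\leq d$ and
\[
\Ld{\Iso{M}}\geq d\log d+(\tfrac12-o(1))\,d\log\log d .
\]
\end{thm}
\begin{proof}
Let $m=\lfloor d/2\rfloor$ and fix distinct elements $a_1,\dots,a_m,b_1,\dots,b_m$. For $1\leq p\leq m$, define
\begin{align*}
R_p(x,y)&\iff x\in\{a_p,\dots,a_m\}\text{ and }y\notin\{b_1,\dots,b_m\},\\
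T_p(y)&\iff y\in\{b_p,\dots,b_m\}.
\end{align*}

Let $E$ be a finite shattered set of atoms. Some copy makes all of $E$ true. Hence the $R$-atoms of $E$ have at most $m$ distinct first entries, and none of their second entries occurs in a $T$-atom of $E$. For each first entry $x$, choose one atom $R_p(x,y)\in E$ with $p$ as large as possible. Let $E_0$ be the set of chosen atoms, so that $|E_0|\leq m$. Let $E_1$ be the set of the other $R$-atoms of $E$, and $E_2$ the set of its $T$-atoms.

In a copy making $E_0$ true, an atom of $E_1$ is false exactly when the role of its second entry is some $b_i$. Since $E$ is shattered, the atoms of $E_1$ have distinct second entries. The atoms of $E_2$ also have distinct entries, as otherwise one would imply another. In a copy making $E_0\cup E_2$ true and $E_1$ false, these $|E_1|+|E_2|$ distinct elements all have roles among the $b_i$. Thus $|E|\leq2m\leq d$.

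We build a shattered tree in two phases. The first has $m$ stages. In each stage, take a fresh element $x$, and let $Z$ be the set of indices $i$ for which the role $a_i$ is still unassigned. Run a lenient search on $Z$. The question ``is $z\geq p$?'' is asked as the atom $R_p(x,y)$, with a fresh $y$ for every question. At the end of the stage, choose $z$ as in the definition of a lenient search and give $x$ the role $a_z$. If one answer ``no'' was false for $z$, \emph{mark} the element $y$ used in that question.

At most $m$ elements have now been marked. Mark further fresh elements until there are exactly $m$. In the second phase, take the marked elements $y$ in turn, and assign each a role among the unassigned $b_i$ by an honest search with the atoms $T_p(y)$. Any permutation extending these assignments gives a copy which agrees with all the answers, because the elements with roles among the $b_i$ are exactly the marked ones.

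Let $\ell$ be largest with $\ell^22^\ell\leq\frac12\log m$, so that $\ell=(1-o(1))\log\log m$. A search among $N$ roles can always be given length at least $\log N-1$. In the first phase, when $N\geq\sqrt m$, Lemma~\ref{lem:liar} gives length at least $\log N+\ell-2$. The depth of the tree is therefore at least
\[
2(\log m!-m)+(m-\sqrt m)(\ell-1)=d\log d+(\tfrac12-o(1))\,d\log\log d. \qedhere
\]
\end{proof}

\section{The case of graphs}\label{sec:graphs}
For graphs the term $d\log\log d$ disappears, and the worst case can be found up to a linear error. The learner below is built on the halving algorithm \cite{Littlestone}.

\begin{thm}\label{thm:graph-upper}
If $G$ is a graph and $\VC{\Iso{G}}\leq d$, where $d\geq1$, then $\Ld{\Iso{G}}\leq d\log d+13d$.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:gap} and Lemma~\ref{lem:blocks}, $G$ has a core of size $n\leq2d$. Complementation preserves both dimensions, so we may assume that no two vertices outside the core are adjacent. In the target copy, call a vertex \emph{special} if its role lies in the core. Each vertex $u$ has a bit $\beta(u)$ telling whether it is adjacent to the non-special vertices other than itself, and $\beta(u)=0$ unless $u$ is special.

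The learner keeps a list $z_0,z_1,\dots$ of \emph{registered} vertices, initially empty, and a bit $b(u)$ for each vertex, initially $0$. It also keeps a set $\mathcal V$ of graphs on $\{0,\dots,8d-1\}$, initially all restrictions of copies of $G$. It predicts $0$ on loops, and treats the other pairs as follows.
\begin{enumerate}[(i)]
\item If neither vertex is registered, it predicts $0$. After a mistake, it registers both.
\item If $u$ is registered and $v$ is not, it predicts $b(u)$. After a mistake, it flips $b(u)$ and registers $v$.
\item On a pair $\{z_i,z_j\}$, it follows the majority vote of $\mathcal V$ on $\{i,j\}$. After a mistake, it discards the graphs that voted wrongly.
\end{enumerate}

At most $n$ mistakes register a special vertex, and these include all mistakes of type (i). Any other mistake of type (ii) has $v$ non-special, so it changes $b(u)$ from $1-\beta(u)$ to $\beta(u)$. Initially $b$ and $\beta$ differ on at most $n$ vertices, and each mistake registering a special vertex creates at most one new difference. Hence there are at most $2n$ of these other mistakes. In total, there are at most $3n\leq6d$ mistakes of types (i) and (ii), and at most $4n\leq8d$ vertices are ever registered. In particular, rule (iii) makes sense.

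Extend the final list to $8d$ distinct vertices. The graph which the target induces on them, transported by $z_i\mapsto i$, belongs to $\mathcal V$ and is never discarded. Each mistake of type (iii) at least halves $\mathcal V$. By Fact~\ref{fct:sauer}, applied to $\binom{8d}{2}\leq32d^2$ pairs, there are at most $d\log(32ed)\leq d\log d+7d$ such mistakes. The result follows from Fact~\ref{fct:littlestone}.
\end{proof}

The matching examples are threshold graphs \cite{CH}.

\begin{thm}\label{thm:graph-lower}
For every positive multiple $d$ of $4$ there is a graph $G$ with $\VC{\Iso{G}}\leq d$ and $\Ld{\Iso{G}}\geq d\log d-5d$.
\end{thm}
\begin{proof}
The edges of $G$ are the pairs $\{i,j\}$ with $1\leq i<j\leq d$ and $j$ even. Give $j$ the weight $(-1)^jj$ if $1\leq j\leq d$, and the weight $-d-1$ otherwise. Two distinct vertices are adjacent if the sum of their weights is positive, and non-adjacent if it is negative. The sum is never zero.

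The bound on the VC dimension is the usual linear algebra argument for threshold functions. Let $E$ be a finite shattered set of pairs. All of them are edges of one copy, so they involve at most $d$ vertices. If $|E|>d$, their incidence vectors are linearly dependent. Thus there are reals $\lambda_{uv}$, not all zero, such that
\[
\sum_{\{u,v\}\in E}\lambda_{uv}\,(w(u)+w(v))=0
\]
for every weighting $w$. Take a copy in which a pair of $E$ is an edge exactly when $\lambda_{uv}>0$. For the weighting of that copy the sum is positive, a contradiction.

For the shattered tree, write $d=4h$ and group the roles $1,\dots,d$ into the $2h$ \emph{cells} $\{2j-1,2j\}$. Among these roles, an odd one and an even one are adjacent exactly when the odd one is smaller.

In the first phase we insert $2h$ fresh vertices into an ordered list, declaring them odd and even alternately. When the $i$-th vertex of either parity arrives, the list has at least $i-1$ vertices of the opposite parity, which determine at least $i$ gaps. We ask $\lfloor\log i\rfloor$ adjacency questions between the new vertex and these vertices, reading ``adjacent'' as ``the odd one comes first''. By binary search, every sequence of answers is consistent with some gap, and we insert the vertex anywhere in that gap. At the end of the phase, the $j$-th vertex of the list receives the role of its own parity in the $j$-th cell. This respects all the answers.

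Each cell now has one free role, and there are $h$ free roles of each parity. If $2j$ is free, then $2j-1$ is taken. Adjacency to the vertex with that role tests whether an even role is at least $2j$. Likewise, if $2j-1$ is free, adjacency to the vertex with role $2j$ tests whether an odd role is at most $2j-1$. In the second phase we can therefore assign the free roles of each parity to fresh vertices, one at a time, by binary search. This takes $\lfloor\log i\rfloor$ questions when $i$ roles of that parity remain.

The resulting tree is shattered, and its depth is
\[
4\sum_{i=1}^h\lfloor\log i\rfloor\geq4(\log h!-h)\geq d\,(\log d-3-\log e)\geq d\log d-5d. \qedhere
\]
\end{proof}

\section{Learning several isomorphism types at once}\label{sec:invariant}
Call a class $\Hyp$ \emph{invariant} if it contains every copy of each of its members. We end by showing that, for $r\geq3$, the constant $1$ in Theorem~\ref{thm:main} is not a consequence of invariance alone.

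\begin{thm}\label{thm:invariant}
Fix a finite signature whose largest arity is $r\geq2$. The largest Littlestone dimension of an invariant class of VC dimension at most $d$ is
\[
(r-1)\,d\log d+O(d\log\log d),
\]
where the implied constant depends on the signature.
\end{thm}
\begin{proof}
For the upper bound, let $\Hyp$ be invariant with $\VC{\Hyp}\leq d$, and let $\Hyp_N$ be the set of restrictions of its members to $\{0,\dots,N-1\}$. We claim that $|\Hyp_{rD}|<2^D$ implies $\Ld{\Hyp}<D$.

The learner keeps a list $z_0,z_1,\dots$ of distinct elements, initially empty, and a set $\mathcal V$, initially $\Hyp_{rD}$. Given an atom, it provisionally appends the new elements of the atom to the list, renames the atom by $z_i\mapsto i$, and follows the majority vote of $\mathcal V$. If it is right, it removes the provisional elements. If it is wrong, it keeps them and discards the members of $\mathcal V$ that voted wrongly. Up to and including the $D$-th mistake, the list has at most $rD$ elements. After $D$ mistakes, $\mathcal V$ would be empty. However, let $H$ be the target and let $\pi$ extend the map $i\mapsto z_i$ at that moment. By invariance, the restriction of $H\circ\pi$ belongs to $\Hyp_{rD}$, and it has not been discarded. This proves the claim.

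Let $s$ be the number of symbols. If $d\leq D\leq\Ld{\Hyp}$, the claim and Fact~\ref{fct:sauer} give $2^D\leq(es(rD)^r/d)^d$. With $x=D/d$, this reads
\[
x\leq(r-1)\log d+r\log x+\log(esr^r).
\]
Hence $x=O(\log d)$, and then $x\leq(r-1)\log d+O(\log\log d)$.

For the lower bound, use one $r$-ary symbol to represent $r$-uniform hypergraphs, and leave the other relations empty. For large $d$, put
\[
n=\lfloor d/(\log d)^2\rfloor,\qquad t=d-\lceil4n\log(n+1)\rceil,\qquad w=\Bigl\lfloor\tbinom nr\big/t\Bigr\rfloor .
\]
Choose $t$ pairwise disjoint lists, each made of $w$ distinct $r$-subsets of $\{0,\dots,n-1\}$. Let $\mathcal T$ consist of the hypergraphs whose edge set is a union of initial segments of the lists, and let $\Hyp$ consist of all their copies. A binary search in each list gives
\[
\Ld{\Hyp}\geq t\lfloor\log(w+1)\rfloor\geq(r-1)\,d\log d-O(d\log\log d).
\]

It remains to check that $\VC{\Hyp}\leq d$. Suppose that $D\geq t$ distinct $r$-sets are shattered. They are all edges of one member of $\Hyp$, so their union $Z$ has at most $n$ elements. Consider the hypotheses $T\circ\pi$ with $T\in\mathcal T$. There are at most $(n+1)^n$ possibilities for the partial map from $Z$ to $\{0,\dots,n-1\}$ induced by $\pi$. Fix one, and suppose that it sends $D_i$ of the shattered sets into the $i$-th list. As $T$ varies, at most $\prod_i(D_i+1)\leq(1+D/t)^t$ patterns occur. Since $\log(1+y)\leq1+\frac34(y-1)$ for $y\geq1$, we get
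\[
D\leq n\log(n+1)+t\log(1+D/t)\leq n\log(n+1)+t+\tfrac34(D-t).
\]
Thus $D\leq t+4n\log(n+1)\leq d$.
\end{proof}

\section{Conclusions and future work}
For a relational structure $M$ of bounded arity, exactly one of the following occurs.
\begin{enumerate}
\item $M$ is automorphically trivial. Then $d=\VC{\Iso{M}}$ is finite, and the optimal mistake bound lies between $d$ and $(1+o(1))\,d\log d$, where $d\to\infty$ with the arity fixed.
\item $M$ is not automorphically trivial. Then $\VC{\Fiso{k}{M}}\geq k-1$ for every $k$.
\end{enumerate}
The upper bound in the first case is asymptotically attained by graphs.

Some finer questions remain. The structures of Theorem~\ref{thm:loglog} have a number of relations growing with $d$. We do not know whether the term $d\log\log d$ can occur for a single structure in a fixed finite signature, for instance for a $3$-uniform hypergraph. We have not determined the best constant $c_r$ in Theorem~\ref{thm:main}, nor whether it must grow with $r$. Finally, our upper bounds ignore running time, and it would be interesting to know whether the leading constant $1$ can be reached by an efficient learner.

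\end{document}
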